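# Self-adaptive iterative method for strongly monotone variational inequalities that are Lipschitz continuous only near the solution

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Gibali proved strong convergence of a self-adaptive projection method for the variational inequality $VI(C,F)$ in a real Hilbert space $\mathcal H$, where $F$ is strongly monotone and Lipschitz continuous on bounded subsets of $C$. We give a different self-adaptive method, which converges R-linearly under the same hypotheses.

If $F$ is $\eta$-strongly monotone on a set containing both $C$ and a ball of radius $s$ about the solution, the method only needs $F$ to be $L$-Lipschitz on that ball. Elsewhere $F$ may be discontinuous, and unbounded on bounded sets. From an initial distance at most $R$, where $R\ge s$, accuracy $\varepsilon\le s/2$ is then reached after
$$O\Big(\frac{L}{\eta}\frac Rs+\frac{R^2}{s^2}+\frac L\eta\log\frac s\varepsilon\Big)$$
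evaluations of $F$, provided that $C=\mathcal H$ and the single scale parameter of the method is of order $R$. Without these two provisos, the first two terms acquire logarithmic factors. The method does not use $\eta$, $L$ or $s$.

For $C=\mathcal H$ of infinite dimension and $L\ge2\eta$, we prove that this bound is optimal among deterministic methods. In the same setting we determine, up to absolute constants, the cost of halving the error for every prescribed growth of the Lipschitz constants.

**MSC:** 47J20; 65K15; 90C25; 90C60

**Keywords:** Variational inequalities; Self-adaptive iterative methods; Boundedly Lipschitz continuous; Strongly monotone; Oracle complexity

## 1 Introduction

Consider a nonempty closed convex subset $C$ of a real Hilbert space $\mathcal H$ and an operator $F:\Omega\to\mathcal H$, where $C\subseteq\Omega\subseteq\mathcal H$. The problem $VI(C,F)$ asks for $x^*\in C$ with
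$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Throughout, $F$ is $\eta$-strongly monotone for some $\eta>0$:
$$\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in\Omega.\tag{1.2}$$

When $F$ is also $L$-Lipschitz, the gradient projection method converges linearly, but its step size depends on $\eta$ and $L$. Extragradient-type methods such as Tseng's [19] need $O((L/\eta)\log(1/\varepsilon))$ evaluations of $F$, and this order cannot be improved; see, for example, [1].

He, Liu and Gibali [5, Theorem 3.3] treated operators that are only *boundedly Lipschitz*, that is, Lipschitz on each bounded subset of $C$. Their step sizes are computed from difference quotients, and their iterates converge strongly. Their error estimate contains the factor $L_B^2/\eta^2$, where $L_B$ is the Lipschitz constant on the closed convex hull of the iterates.

Related adaptive and backtracking methods for locally Lipschitz operators are due to Malitsky [8], Lu and Mei [7], Shen and Kılınç-Karzan [17], and Ou, Themelis and Latafat [12]. See also Shehu [16] for the globally Lipschitz case. These guarantees again involve a Lipschitz constant on a region containing the iterates. Such a constant can be enormous: in the examples of [5] it grows like $R^4$ or $e^R$ with the radius $R$ of the region. Better estimates are available for $(L_0,L_1)$-Lipschitz operators [3, 15]. They rest on a structural hypothesis that we do not make, namely that the local Lipschitz constant is everywhere controlled by $\|F\|$.

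Our aim is to find out how much the Lipschitz constants far from the solution really matter. Suppose for the moment that $C=\Omega=\mathcal H$ has infinite dimension, and that $F$ is $\eta\kappa(r)$-Lipschitz on the ball of radius $r$ about $x^*$, where $\kappa\ge2$ is nondecreasing. We prove that the deterministic cost of reducing the error from $R$ to $R/2$ has exact order
$$\Phi(R)=\inf_{0<\sigma\le R}\Big\{\kappa(\sigma)\frac R\sigma+\frac{R^2}{\sigma^2}\Big\}.\tag{1.3}$$
This is at most $\kappa(R)+1$, and it grows at most quadratically however fast $\kappa$ grows. The factors $R^4$ and $e^R$ are thus replaced by $R^{8/5}$ and $(R/\log R)^2$.

One self-adaptive algorithm, given only $R$, attains (1.3) for all $\kappa$ at once. Up to logarithmic factors, it also handles arbitrary $C$ and an unknown $R$. It converges R-linearly under the hypotheses of [5] (Corollary 3.5). When $\Omega$ contains a ball about $x^*$ on which $F$ is Lipschitz, it needs no continuity outside that ball (Corollary 3.6).

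For instance, let $T$ be a bounded skew-adjoint operator on $\ell^2$ and put
$$F(x)=x+Tx+\big(i\,\operatorname{sign}(x_i)\,(|x_i|-1)_+\big)_{i\ge1}.$$
This operator is $1$-strongly monotone, vanishes at $0$, and is Lipschitz on the unit ball. It is unbounded on the ball of radius $2$. Hence it is covered by our theorem but not by that of [5].

Several ingredients are borrowed. In convex minimization, normalized subgradient steps are known to give bounds that depend only on the behavior of the objective near a minimizer; see Shor [18] and Grimmer [4]. We combine such steps with Tseng's step [19], the difference quotients of [5], and a logarithmic grid search of the kind used for restarts [14]. The lower bounds use the resisting oracle of Nemirovski and Yudin [10]. To our knowledge, inequality (2.4), which produces the term $\kappa(\sigma)R/\sigma$, and the matching lower bound are new.

Section 2 collects the tools. The algorithm is stated and analyzed in Sect. 3. Section 4 contains the lower bounds and three examples, and Sect. 5 concludes.

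## 2 Preliminaries

We use the following notation.

- (i) $S(x,r)$ is the closed ball with center $x$ and radius $r$, and $P_C$ is the metric projection onto $C$.
- (ii) $\hat q=q/\|q\|$ for $q\ne0$, and $t_+=\max\{t,0\}$.
- (iii) $K$ denotes a positive absolute constant that may change from line to line.
- (iv) For a solution $x^*$ of (1.1), $g(y)=\langle F(y)-F(x^*),y-x^*\rangle$. Thus $g(y)\ge\eta\|y-x^*\|^2$.

By (1.2) there is at most one solution. Recall that $P_C$ is nonexpansive and that $\langle w-P_Cw,u-P_Cw\rangle\le0$ for all $u\in C$.

The first lemma is standard; see [19] for (2.2) and [2] for (2.3).

**Lemma 2.1** *Let $x^*$ solve (1.1), and let $x\in C$, $v\in\mathcal H$, $\gamma>0$. Put $y=P_C(x-\gamma v)$, $\delta=F(y)-v$ and $q=(x-y)/\gamma+\delta$. Then*
$$\langle F(x),x-x^*\rangle\ge g(x),\qquad\langle q,y-x^*\rangle\ge g(y),\tag{2.1}$$
$$\|P_C(x-\gamma q)-x^*\|^2\le\|x-x^*\|^2-2\gamma g(y)-\|x-y\|^2+\gamma^2\|\delta\|^2,\tag{2.2}$$
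$$\|x-P_C(x-2\gamma v)\|\le2\|x-y\|.\tag{2.3}$$

*Proof* The first part of (2.1) follows from (1.1). The second follows by applying the first at $y$, since the projection inequality gives $\langle q-F(y),y-x^*\rangle\ge0$. For (2.2), use nonexpansiveness, (2.1) and
$$\|x-\gamma q-x^*\|^2=\|x-x^*\|^2-2\gamma\langle q,y-x^*\rangle-\|x-y\|^2+\gamma^2\|\delta\|^2 .$$
For (2.3), put $a=x-y$ and $b=x-P_C(x-2\gamma v)$. The two projection inequalities give $\langle2a-b,a-b\rangle\le0$. Hence $(2\|a\|-\|b\|)(\|a\|-\|b\|)\le0$. $\square$

**Theorem 2.2** ([6]) *If $F:C\to\mathcal H$ is strongly monotone and boundedly Lipschitz, then $VI(C,F)$ has exactly one solution.*

**Lemma 2.3** *Let $X\subseteq\mathcal H$, $\Lambda>0$, and let $A:X\to\mathcal H$ satisfy*
$$\|A(x)-A(y)\|^2\le\Lambda\langle A(x)-A(y),x-y\rangle,\quad\forall x,y\in X.$$
*Then $A$ has a monotone $\Lambda$-Lipschitz extension to $\mathcal H$.*

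*Proof* The hypothesis says that $I-2A/\Lambda$ is nonexpansive. By the Kirszbraun–Valentine theorem [20] it has a nonexpansive extension $U$ to $\mathcal H$. Take $\Lambda(I-U)/2$; compare [9]. $\square$

**Definition 2.4** A *profile* of $F$ is a nondecreasing function $\kappa:(0,\infty)\to[1,\infty]$ such that $F$ is $\eta\kappa(r)$-Lipschitz on $\Omega\cap S(x^*,r)$ whenever $\kappa(r)<\infty$. We set
$$\Phi(r)=\inf\Big\{\kappa(\sigma)\frac r\sigma+\frac{r^2}{\sigma^2}\ :\ \sigma=r,\ \text{ or }\ 0<\sigma<r\text{ and }S(x^*,\sigma)\subseteq\Omega\Big\}.$$

Clearly $2\le\Phi(r)\le\kappa(r)+1$. Shrinking $r$ and $\sigma$ by the same factor shows that $\Phi$ is nondecreasing. If $\Omega=\mathcal H$, then $\Phi$ is given by (1.3), and $\Phi(tr)\le t^2\Phi(r)$ for $t\ge1$.

The next lemma is the key to our analysis. It says that monotonicity carries Lipschitz continuity outward from the solution, up to an error controlled by $g$. Testing monotonicity against the points of a small ball is familiar from proofs of local boundedness [13]. Here that test is used to compare $F$ with a dilation of itself.

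**Lemma 2.5** *If $\varphi=\Phi(r)<\infty$, then for all $y,y'\in\Omega\cap S(x^*,r)$,*
$$\|F(y)-F(y')\|\le\eta\varphi\|y-y'\|+\frac{2\sqrt\varphi}{r}\big(g(y)+g(y')+\eta r^2\big).\tag{2.4}$$

*Proof* It suffices to prove (2.4) with $\varphi=\kappa(\sigma)r/\sigma+r^2/\sigma^2<\infty$ for each $\sigma$ allowed in Definition 2.4. The case $\sigma=r$ is immediate, so assume $S(x^*,\sigma)\subseteq\Omega$. Translate so that $x^*=0$, and put
$$G=F-F(0),\qquad L=\eta\kappa(\sigma),\qquad\tau=\frac{\sigma}{2r},\qquad a=\frac{r}{2\sqrt\varphi}\le\frac\sigma2 .$$
For a unit vector $u$, the point $w=\tau y+au$ lies in $S(0,\sigma)$, and
$$y-w=(1-\tau)y-au=\frac{1-\tau}{\tau}w-\frac a\tau u .$$
Therefore the inequality $\langle G(y),y-w\rangle\ge\langle G(w),y-w\rangle$ reads
$$(1-\tau)g(y)-a\langle G(y),u\rangle\ge\frac{1-\tau}\tau g(w)-\frac a\tau\langle G(w),u\rangle .$$
Since $g\ge0$, we get $\langle G(y)-G(w)/\tau,u\rangle\le g(y)/a$. Moreover $\|G(w)-G(\tau y)\|\le La$. Taking the supremum over $u$ gives
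$$\Big\|G(y)-\frac{G(\tau y)}\tau\Big\|\le\frac{g(y)}a+\frac{La}\tau\le\frac{2\sqrt\varphi}{r}g(y)+\eta r\sqrt\varphi ,$$
where we used $Lr/\sigma\le\eta\varphi$. The same holds for $y'$. Finally, $\|G(\tau y)-G(\tau y')\|/\tau\le L\|y-y'\|\le\eta\varphi\|y-y'\|$. $\square$

## 3 The self-adaptive iterative algorithm

We first describe a procedure that tries to improve a point $z\in C$ at a length scale $r$, using at most $N$ trials. Where $F$ varies slowly, it takes Tseng's step. Where $F$ varies quickly, Lemma 2.5 will show that a normalized step makes progress instead.

**Procedure 3.1** ($E(z,r,N)$)

*Step 1.* Set $x:=z$, $\beta=2^{-11}$ and $h_j=r\sqrt{j/N}$ for $j\ge1$.

*Step 2.* Set $y_0=x$, $q_0=F(x)$ and $j:=1$.

*Step 3 (one trial).* Compute
$$\gamma_j=\frac{2^{j-1}h_1}{\|F(x)\|},\qquad y_j=P_C\big(x-\gamma_jF(y_{j-1})\big),$$
$$\delta_j=F(y_j)-F(y_{j-1}),\qquad q_j=\frac{x-y_j}{\gamma_j}+\delta_j .$$

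- (a) If $\gamma_j\|\delta_j\|>h_j/4$, set $x^+=P_C\big(x-\beta h_j(\hat q_{j-1}+\hat q_j)\big)$.
- (b) Otherwise, if $\|x-y_j\|\ge h_j$, set $x^+=P_C(x-\gamma_jq_j)$.
- (c) Otherwise, set $j:=j+1$ and repeat Step 3.

*Step 4.* If $\|x^+-z\|\ge r/6$, the call is *successful* and returns $(z+x^+)/2$. If not, set $x:=x^+$ and go to Step 2.

If $N$ trials in total have been processed without success, the call returns $z$.

**Algorithm 3.2** (Self-adaptive iterative algorithm)

*Step 1.* Choose any $x_0\in C$ and any $\rho>0$. Set $z:=x_0$ and $m:=1$.

*Step 2.* For $i=2^m,2^m-1,\dots,-2^m$, in this order, perform $80$ times the update
$$z:=E\big(z,\ 2^i\rho,\ \lceil4^m/(1+i^2)\rceil\big).$$

*Step 3.* Compute
$$y=P_C\Big(z-2^{-2^m}\rho\frac{F(z)}{\|F(z)\|}\Big),\qquad\gamma:=\frac{\|y-z\|}{\|F(y)-F(z)\|}.$$

*Step 4.* Repeat the following $4^m$ times. Compute $y=P_C(z-\gamma F(z))$ and $\delta=F(y)-F(z)$. If $\gamma\|\delta\|\le\|y-z\|/2$, *accept* and set $z:=P_C(y-\gamma\delta)$. Otherwise *reject* and set $\gamma:=\gamma/2$.

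*Step 5.* Set $m:=m+1$ and go to Step 2.

We write $u_n$ for the value of $z$ just before the $(n+1)$st evaluation of $F$.

**Remark 3.3**

1. If some $q_j$ vanishes, then $y_j=x^*$ by (2.1). If $F(z)=0$ or $y=z$ in Step 3 of the algorithm, then $z=x^*$. In these cases we stop and set all later $u_n$ equal to $x^*$. In all other cases every division is legitimate, by (1.2).
2. The operator is evaluated only on $C$, and at most one projection is computed between consecutive evaluations. Only a bounded number of vectors is stored.
3. A call $E(z,r,N)$ uses at most $2N+1$ evaluations. Since $\sum_i(1+i^2)^{-1}<\infty$, the first $m$ rounds together use at most $K4^m$ evaluations.
4. By (2.1), every trial provides the a posteriori estimate $\|y_j-x^*\|\le\|q_j\|/\eta$.

We now state the main result.

**Theorem 3.4** *Let $F$ satisfy (1.2), let $x^*$ solve $VI(C,F)$, and let $\kappa$ be a profile of $F$. Suppose that $\|x_0-x^*\|\le R$ and $\Phi(3R)<\infty$. For $0<s\le R$ put*
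$$\ell=\begin{cases}1,&C=\mathcal H,\\[1mm] \log\Big(2+\Phi(3R)+\dfrac{\|F(x^*)\|}{\eta s}\Big),&C\ne\mathcal H,\end{cases}\qquad Q=\ell\sup_{s\le r\le3R}\Phi(r)\Big(1+\log^2\frac r\rho\Big).$$
*Then $\|u_n-x^*\|$ is nonincreasing, and*
$$\|u_n-x^*\|\le s\exp\Big(-\frac{n}{K\kappa(s)}\Big),\quad\forall n\ge KQ.\tag{3.1}$$
*If $\kappa(s)=\infty$, the right-hand side is read as $s$.*

*Proof* **First, we show that the error never increases.** Consider any call $E(z,r,N)$. At each trial,
$$\|y_j-x\|\le\tfrac52h_j,\qquad\gamma_j\|q_{j-1}\|\le\tfrac52h_j.\tag{3.2}$$
For $j=1$ both quantities are at most $h_1$. For $j\ge2$, trial $j-1$ ended in case (c). By (2.3), nonexpansiveness and the definition of $q_{j-1}$, both quantities are then at most
$$2\big(\|y_{j-1}-x\|+\gamma_{j-1}\|\delta_{j-1}\|\big)\le\tfrac52h_{j-1}.$$

In case (a), put
$$\mu=\frac{g(y_{j-1})}{\|q_{j-1}\|}+\frac{g(y_j)}{\|q_j\|}\ge0 .$$
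By (2.1) and (3.2), $\langle\hat q_{j-1}+\hat q_j,x-x^*\rangle\ge\mu-5h_j$. Since $4\beta\le1$, this gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\beta h_j\mu+11\beta h_j^2.\tag{3.3}$$
In case (b), (2.2) gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac{15}{16}h_j^2.\tag{3.4}$$

A move from $x$ to $x^+$ that ends at index $j$ consumes $j$ trials. The corresponding numbers $h_j^2=r^2j/N$ therefore sum to at most $r^2$. Hence every $x^+$ satisfies $\|x^+-x^*\|^2\le\|z-x^*\|^2+11\beta r^2$. By the parallelogram law, the output $z^+$ of a successful call satisfies
$$\|z^+-x^*\|^2\le\|z-x^*\|^2+\frac{11\beta r^2}2-\frac{r^2}{144}\le\|z-x^*\|^2-\frac{r^2}{240}.\tag{3.5}$$
An unsuccessful call leaves $z$ unchanged. By (2.2), an accepted update in Step 4 of the algorithm satisfies
$$\|z^+-x^*\|^2\le\|z-x^*\|^2-2\gamma\eta\|y-x^*\|^2-\tfrac34\|y-z\|^2.\tag{3.6}$$
This proves the first assertion.

**Second, we show that a call at the right scale succeeds.** Let $s\le r\le3R$ and $\varphi=\Phi(r)$. Put $J=1$ if $C=\mathcal H$. Otherwise let $J$ be the least integer with
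$$2^{J/2}>380\Big(\varphi+\frac{\|F(x^*)\|}{\eta r}\Big).$$
In both cases $J\le K\ell$. We claim that, for a sufficiently large absolute constant $K_0$,
$$\frac r3<\|z-x^*\|\le\frac{2r}3,\quad N\ge K_0J\varphi\quad\Longrightarrow\quad E(z,r,N)\text{ is successful}.\tag{3.7}$$

Every move starts from a point with $\|x-z\|<r/6$, so $r/6<\|x-x^*\|<5r/6$. For $j\le J$ we have $h_j\le r/\sqrt{K_0\varphi}$. By (3.2) and (2.1), all points $y_j$ with $0\le j\le J$ that are computed satisfy
$$\frac r{12}\le\|y_j-x^*\|\le r,\qquad g(y_j)\ge\frac{\eta r^2}{144},\qquad\|q_j\|\ge\max\Big\{\frac{g(y_j)}r,\frac{\eta r}{12}\Big\}.\tag{3.8}$$

We check that each move ends at an index $j\le J$. If $C=\mathcal H$, then $\|x-y_1\|=h_1$ and case (c) does not occur. If $C\neq\mathcal H$, suppose that (c) occurs for $j=1,\dots,J$. Then
$$\|\delta_j\|\le\sqrt j\,2^{-j-1}\|F(x)\|\quad(j\le J),\qquad\|q_J\|\le\tfrac52\sqrt J\,2^{-J}\|F(x)\| .$$
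Jensen's inequality gives $\sum_{j\ge1}\sqrt j\,2^{-j}\le\sqrt2$, so $\|F(y_J)\|\ge\|F(x)\|/4$. Since $\sqrt J\le2^{J/2}$, it follows that
$$\|F(y_J)\|/\|q_J\|\ge2^{J/2}/10 .$$
On the other hand, (2.4) with $y'=x^*$, together with (3.8), yields
$$\frac{\|F(y_J)\|}{\|q_J\|}\le\frac{12\|F(x^*)\|}{\eta r}+12\varphi+26\sqrt\varphi\le38\Big(\varphi+\frac{\|F(x^*)\|}{\eta r}\Big).$$
This contradicts the choice of $J$.

Now consider a move that ends in case (a). Since $h_j<4\gamma_j\|\delta_j\|$, (3.2) shows that $\|q_{j-1}\|$ and $\|q_j\|$ are at most $11\|\delta_j\|$. Also $\|y_j-y_{j-1}\|\le5h_j\le r/\sqrt\varphi$. Thus (2.4) and (3.8) give
$$\|\delta_j\|\le\frac{\sqrt\varphi}r\Big(2g(y_{j-1})+2g(y_j)+3\eta r^2\Big)\le\frac{218\sqrt\varphi}r\big(g(y_{j-1})+g(y_j)\big).$$
Consequently
$$\mu\ge\frac r{2400\sqrt\varphi}\ge\frac{\sqrt{K_0}}{2400}\,h_j .$$
For $K_0$ large, (3.3) shows that this move decreases $\|x-x^*\|^2$ by at least $h_j^2/2$. By (3.4), so does a move of type (b).

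If the call were unsuccessful, its completed moves would consume at least $N-J\ge0.9N$ trials. They would decrease the squared error by at least $0.45r^2$, which exceeds its initial bound $4r^2/9$. This proves (3.7).

**Third, we analyze Step 2 of the algorithm.** Suppose $4^m\ge K_1Q$, where $K_1$ is a sufficiently large absolute constant. Then every scale $r=2^i\rho\in[s,3R]$ occurs in Step 2, with a budget $N\ge K_0J\Phi(r)$. Moreover $2^{-2^m}\rho\le s/3$.

We claim that $\|z-x^*\|\le r/3$ after the calls at such a scale $r$. Before these calls we have $\|z-x^*\|\le2r/3$. Indeed, this follows from the first part if $2r\ge3R$, and from the claim for the scale $2r$ otherwise. By (3.7) and (3.5), each call made while $\|z-x^*\|>r/3$ decreases the squared error by at least $r^2/240$. Since $\frac49-\frac{80}{240}=\frac19$, the claim follows.

One of these scales lies in $[s,2s)$. Hence $\|z-x^*\|\le2s/3$ at the end of Step 2.

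**Finally, we analyze Steps 3 and 4 of the same round.** Suppose $\kappa(s)<\infty$, and write $\kappa=\kappa(s)$ and $L=\eta\kappa$. The point $y$ of Step 3 lies in $C\cap S(x^*,s)$, so initially $1/L\le\gamma\le1/\eta$.

Whenever $\gamma\le1/(2L)$ in Step 4, the identity $x^*=P_C(x^*-\gamma F(x^*))$ gives
$$\|y-x^*\|\le(1+\gamma L)\|z-x^*\|\le s,$$
and so the update is accepted. Hence $\gamma\ge1/(4L)$ throughout, and there are at most $\lceil\log_2(2\kappa)\rceil\le2\kappa$ rejections. By (3.6), each accepted update decreases the squared error by at least
$$\frac{\|y-x^*\|^2+\|y-z\|^2}{2\kappa}\ge\frac{\|z-x^*\|^2}{4\kappa}.$$
At the end of round $m$, therefore,
$$\|z-x^*\|\le\frac{2s}3\exp\Big(-\frac{4^m-2\kappa}{8\kappa}\Big)\le s\exp\Big(-\frac{4^m}{8\kappa}\Big).$$
If $\kappa(s)=\infty$, the bound $\|z-x^*\|\le s$ already follows from the first and third parts.

By Remark 3.3, round $m$ is completed within $K_24^m$ evaluations, where $K_2$ is absolute. Given $n\ge4K_1K_2Q$, take the largest $m$ with $K_24^m\le n$. Then $4^m>n/(4K_2)\ge K_1Q$, and (3.1) follows from the monotonicity of the error. $\square$

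The first consequence has exactly the hypotheses of [5, Theorem 3.3].

**Corollary 3.5** *Let $F:C\to\mathcal H$ be strongly monotone and boundedly Lipschitz. For all $x_0\in C$ and $\rho>0$, the sequence $\{u_n\}$ converges strongly and R-linearly to the solution $x^*$. More precisely, if $F$ is $L$-Lipschitz on $C\cap S(x^*,s)$ for some $s>0$, however small, and some $L\ge\eta$, then*
$$\limsup_{n\to\infty}\|u_n-x^*\|^{1/n}\le e^{-\eta/(KL)}.$$

*Proof* The solution exists by Theorem 2.2. Apply Theorem 3.4 with $\Omega=C$, the least profile of $F$, and $R=\max\{s,\|x_0-x^*\|\}$. Here $\Phi(3R)\le\kappa(3R)+1<\infty$. $\square$

The second consequence removes bounded Lipschitz continuity.

**Corollary 3.6** *Let $F$ satisfy (1.2) and let $x^*$ solve $VI(C,F)$. Suppose that $S(x^*,s)\subseteq\Omega$ and that $F$ is $L$-Lipschitz on this ball, with $L\geq\eta$. Let $R\ge\max\{s,\|x_0-x^*\|\}$ and*
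$$P=\frac L\eta\frac Rs+\frac{R^2}{s^2}.$$
*Then, for $0<\varepsilon\le s$, we have $\|u_n-x^*\|\le\varepsilon$ whenever*
$$n\ge K\Big[\ell'P\Big(1+\log^2\frac R\rho\Big)+\frac L\eta\log\frac s\varepsilon\Big].$$
*Here $\ell'=1$ if $C=\mathcal H$, and $\ell'=\log\big(2+P+\|F(x^*)\|/(\eta s)\big)$ otherwise.*

*Proof* For $s\le r\le3R$, the choice $\sigma=s$ gives $\Phi(r)\le3Pr/R$. On the same range,
$$\frac rR\Big(1+\log^2\frac r\rho\Big)\le K\Big(1+\log^2\frac R\rho\Big).$$
Now apply (3.1). $\square$

## 4 Lower bounds and examples

In this section $C=\Omega=\mathcal H$ has infinite dimension. Fix $x_0\in\mathcal H$, $\eta>0$, $R>0$, and a nondecreasing function $\kappa:(0,\infty)\to[2,\infty]$ with $\kappa_0=\inf\kappa<\infty$. Let $\mathcal F$ be the class of $\eta$-strongly monotone, globally Lipschitz operators that have a zero $x^*\in S(x_0,R)$ and admit the profile $\kappa$. All of them satisfy the hypotheses of [5].

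A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the values of $F$ already received. It may know $\eta$, $R$ and $\kappa$. Let $\mathcal N(\varepsilon)$ be the least $n$ for which some such method, using $n$ evaluations, has error at most $\varepsilon$ on every $F\in\mathcal F$.

**Theorem 4.1** *For $0<\varepsilon\le R/2$,*
$$\mathcal N(\varepsilon)\ge\frac1K\Big(\Phi(R)+\kappa_0\log\frac R\varepsilon\Big).$$

*Proof* By translation and scaling we may take $x_0=0$, $\eta=1$ and $R=\sqrt2$. The operators $x\mapsto x-x^*$ show that $\mathcal N(\varepsilon)\ge1$. Fix a method that uses $n\ge1$ evaluations, and put
$$b=\frac1{8\sqrt n},\qquad M=\frac3b=24\sqrt n .$$

**First, we answer the queries.** Let $\Sigma$ be the probability simplex in $\mathbb R^n$, and put $(Bp)_j=\sum_{i\le j}p_i$. Then $\langle Bp,p\rangle\ge\|p\|^2/2$ on $\mathbb R^n$. By Theorem 2.2, for each $\xi\in\mathbb R^n$ there is a unique $p=p(\xi)\in\Sigma$ with
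$$\langle\xi+bBp,p'-p\rangle\ge0,\quad\forall p'\in\Sigma .$$
Adding two such inequalities, and testing against the vertices of $\Sigma$, we obtain respectively
$$-\langle p(\xi)-p(\xi'),\xi-\xi'\rangle\ge\frac b2\|p(\xi)-p(\xi')\|^2,\qquad\langle p(\xi),\xi\rangle\le\min_i\xi_i+b.\tag{4.1}$$

If $\xi_j=0$ for all $j\ge k$, then $p_j=0$ for all $j>k$. Indeed, $p$ is supported on the smallest coordinates of $\xi+bBp$, and coordinate $j$ of this vector exceeds coordinate $k$ by at least $bp_j$.

When the method asks for $F(x_k)$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and to $e_1,\dots,e_{k-1}$. Put
$$\xi^k=\big(\langle x_k,e_1\rangle,\dots,\langle x_k,e_{k-1}\rangle,0,\dots,0\big),\qquad p^k=\sum_{i\le k}p_i(\xi^k)e_i,$$
and answer $2x_k-Mp^k$.

After the last query, identify $\mathbb R^n$ with the span of $e_1,\dots,e_n$. Then $\xi^k$ is the orthogonal projection of $x_k$ onto this span, and $p^k=p(\xi^k)$. Choose a unit vector $e_0$ orthogonal to all $x_k$, all $e_k$ and the output of the method, and set
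$$x^*=e_0+8b\sum_{i=1}^ne_i .$$
Then $\|x^*\|=\sqrt2$, and the output has distance at least $1>R/2$ from $x^*$. We shall show that the answers come from an operator in $\mathcal F$ with this zero, provided $n\le\Phi(R)/K$.

**Second, we define the operator near $x^*$.** For $v\in\mathcal H$ write $v_i=\langle v,e_i\rangle$, and let
$$f(v)=\max\Big\{-\sum_{i=1}^n\pi_i(v_i+b)-\frac b2\|\pi\|^2\ :\ \pi\in\mathbb R^n_+,\ \sum_i\pi_i\le1\Big\}.$$
The maximizer $\pi(v)$ is the projection of $\big(-(v_i+b)/b\big)_{i=1}^n$ onto the feasible set, so it is $(1/b)$-Lipschitz. The function $f$ is convex and $1$-Lipschitz, and $\nabla f=-\pi$. The definition also gives
$$0\le f(v)\le(\|v\|-b)_+,\qquad\langle\pi(v),v\rangle\le0,\qquad\langle p,v\rangle\ge-f(v)-\tfrac32b\quad(p\in\Sigma).\tag{4.2}$$
For $\|v\|\le1/8$ put
$$\theta(v)=(f(v)+b-v_0)_+,\qquad W(v)=-\theta(v)\pi(v)+\max\{f(v),v_0-b\}\,e_0 .$$
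Then $W=0$ on $S(0,b)$, and $\theta(v)\le2\max\{\|v\|,b\}\le1/4$. Note that $\max\{f,v_0-b\}=\theta+v_0-b$.

Let $\Delta$ denote the difference between values at $v$ and at $v'$, and let $\theta=\theta(v)$. Since $|\Delta\theta|\le2\|\Delta v\|$,
$$\|\Delta W\|\le\theta\|\Delta\pi\|+3\|\Delta v\|.\tag{4.3}$$
As $f$ is convex with $(1/b)$-Lipschitz gradient, [11, Theorem 2.1.5] gives
$$-\langle\pi(v),\Delta v\rangle\ge\Delta f+\frac b2\|\Delta\pi\|^2,\qquad\langle\pi(v'),\Delta v\rangle\ge-\Delta f+\frac b2\|\Delta\pi\|^2 .$$
Multiply these by $\theta(v)$ and $\theta(v')$ and add. The map $t\mapsto t_+$ is firmly nonexpansive, so $\Delta\theta(\Delta f-\Delta v_0)\ge(\Delta\theta)^2$. We obtain
$$\begin{aligned}\langle\Delta W,\Delta v\rangle&\ge\frac b2\theta\|\Delta\pi\|^2+\Delta\theta\,\Delta f+(\Delta\theta+\Delta v_0)\Delta v_0\\&\ge\frac b2\theta\|\Delta\pi\|^2+(\Delta\theta+\Delta v_0)^2.\end{aligned}\tag{4.4}$$

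**Third, we join the two pieces.** No query lies in $S(x^*,1/8)$. On $X=\{x_1,\dots,x_n\}\cup S(x^*,1/8)$ define
$$A(x_k)=x_k-Mp^k,\qquad A(y)=y-2x^*+2MW(y-x^*)\quad\big(y\in S(x^*,1/8)\big).$$
We verify the hypothesis of Lemma 2.3 with $\Lambda=Kn$. Recall that $M^2=576n$.

For two query points, (4.1) gives
$$\langle\Delta A,\Delta x\rangle\ge\|\Delta x\|^2+\tfrac32\|\Delta p\|^2,\qquad\|\Delta A\|\le\|\Delta x\|+M\|\Delta p\| .$$
For two points of the ball, (4.4) and (4.3) give
$$\langle\Delta A,\Delta v\rangle\ge\|\Delta v\|^2+3\theta\|\Delta\pi\|^2,\qquad\|\Delta A\|\le(1+6M)\|\Delta v\|+2M\theta\|\Delta\pi\| .$$
Since $\theta\le1$, the hypothesis holds in both cases.

Now let $x=x_k$ and $y=x^*+v$ with $\|v\|\le1/8$. Put $d=-\min_i\xi_i^k$, which is nonnegative because $\xi^k_n=0$. By (4.1) and (4.2),
$$\langle p^k,y-x\rangle\ge\big(8b-f(v)-\tfrac32b\big)+(d-b).$$
We also have $\langle\pi(v),y-x\rangle\le8b+d$ and $\langle e_0,y-x\rangle\ge7/8$. Hence
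$$2\langle W(v),y-x\rangle\ge-\tfrac12(8b+d)+\tfrac74f(v).$$
The two right-hand sides sum to at least $\frac32b$. Therefore
$$\begin{aligned}\langle A(x)-A(y),x-y\rangle&=\|x-y\|^2+M\langle p^k+2W(v),y-x\rangle-2\langle x^*,y-x\rangle\\&\ge\|x-y\|^2+\tfrac92-2\sqrt2\,\|x-y\|\ \ge\ \tfrac12\|x-y\|^2 .\end{aligned}$$
On the other hand, $\|A(x)-A(y)\|\le\|x-y\|+K\sqrt n\le K\sqrt n\,\|x-y\|$, because $\|x-y\|\ge7/8$. This settles the last case.

Extend $A$ by Lemma 2.3 and put $F=I+A$. This operator is $1$-strongly monotone and $Kn$-Lipschitz. It vanishes at $x^*$ and agrees with all the answers given.

**Fourth, we check the profile.** On $S(x^*,b)$ we have $F(y)=2(y-x^*)$, which is allowed because $\kappa\ge2$. For $b<\sigma\le1/8$, (4.3) bounds the Lipschitz constant on $S(x^*,\sigma)$ by
$$2+2M(3+2\sigma/b)\le Kn\sigma .$$
Together with the global bound, this shows that for every $\sigma>b$ the Lipschitz constant on $S(x^*,\sigma)$ is at most $K_3n\min\{\sigma,1\}$, with $K_3$ absolute.

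For $b<\sigma\le1$, (1.3) gives
$$\Phi(R)\le\frac{\sqrt2\,\kappa(\sigma)}\sigma+128n .$$
Suppose $\Phi(R)\ge(128+\sqrt2K_3)n$. Then $\kappa(\sigma)\ge K_3n\sigma$ on $(b,1]$, and $\kappa(\sigma)\ge K_3n$ for $\sigma>1$ by monotonicity. Thus $F\in\mathcal F$, and the method fails on $F$. We conclude that $\mathcal N(\varepsilon)\ge\Phi(R)/K$.

**Finally, we obtain the logarithmic term.** This is the classical chain argument [10, 11]. For an orthonormal sequence $w_0,w_1,\dots$, let $U$ be the linear isometry that maps $w_k$ to $w_{k+1}$ and fixes the orthogonal complement of the sequence. Put
$$\zeta=\frac{\kappa_0-1}{\kappa_0+1},\qquad c=R\sqrt{1-\zeta^2},\qquad F(x)=\frac{\kappa_0+1}2\,(x-\zeta Ux-cw_0).$$
This operator is $1$-strongly monotone and $\kappa_0$-Lipschitz. Its zero $x^*=c\sum_k\zeta^kw_k$ has norm $R$, so $F\in\mathcal F$.

Choose the sequence while the method runs, starting from any unit vector $w_0$. At query $k$, choose $w_{2k-1}$ so that the query lies in the span of $w_0,\dots,w_{2k-1}$, and then choose $w_{2k}$. These vectors determine the answer. In the same way, place the output in the span of $w_0,\dots,w_{2n+1}$. Its error is then at least
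$$R\zeta^{2n+2}\ge Re^{-16n/\kappa_0},$$
since $\log(1/\zeta)\le4/\kappa_0$ and $n\ge1$. Thus $\mathcal N(\varepsilon)\ge(\kappa_0/16)\log(R/\varepsilon)$. Combining the two bounds completes the proof. $\square$

Below, $\asymp$ denotes equality up to constant factors.

**Corollary 4.2** *For every $\kappa$ as above, $\mathcal N(R/2)\asymp\Phi(R)$, with absolute constants. Algorithm 3.2 with $\rho=R$ attains this order.*

*Proof* Combine Theorem 4.1 with Theorem 3.4 for $s=R/2$, using $\Phi(3R)\le9\Phi(R)$. $\square$

In the following three examples the whole complexity is determined. In each of them, Algorithm 3.2 with $\rho=R$ attains it.

**Example 1** Let $L\ge2\eta$ and $s\le R$. Take $\kappa(r)=L/\eta$ for $r\le s$ and $\kappa(r)=\infty$ for $r>s$. The infimum in (1.3) is attained at $\sigma=s$. By Corollary 3.6 and Theorem 4.1, for $\varepsilon\le s/2$,
$$\mathcal N(\varepsilon)\asymp\frac L\eta\frac Rs+\frac{R^2}{s^2}+\frac L\eta\log\frac s\varepsilon .$$

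**Example 2** Let $\kappa(r)=2+r^p$ with $p>0$. For $r\ge1$, $\Phi(r)$ has the order of
$$\inf_{0<\sigma\le r}\big(r\sigma^{p-1}+r^2/\sigma^2\big).$$
Up to constants, the best choice is $\sigma=r$ if $p\le1$, and $\sigma=r^{1/(p+1)}$ if $p>1$. Apply Theorem 3.4 with $s=1$, and Theorem 4.1. For $R\ge2$ and $\varepsilon\le1/2$ we get
$$\mathcal N(\varepsilon)\asymp R^{\min\{p,\ 2p/(p+1)\}}+\log\frac1\varepsilon,$$
with constants depending only on $p$. So the Lipschitz constant on the initial ball gives the right order exactly when $p\le1$. For $p=4$, the growth rate of the introductory example of [5], the exponent is $8/5$.

**Example 3** Let $\kappa(r)=1+e^r$, the growth rate in Examples 2 and 3 of [5]. For $r\ge1$, the choice $\sigma=\frac12\log(1+r)$ gives $\Phi(r)\le Kr^2/\log^2(1+r)$. For the reverse inequality, use the second term of (1.3) when $\sigma\le2\log(1+r)$ and the first term otherwise. Hence, for $R\ge2$ and $\varepsilon\le1/2$,
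$$\mathcal N(\varepsilon)\asymp\frac{R^2}{\log^2R}+\log\frac1\varepsilon .$$

## 5 Conclusions

Algorithm 3.2 converges R-linearly on the problem class of He, Liu and Gibali without knowing any constant of the operator. When the domain of the strongly monotone operator contains a ball about the solution, Lipschitz continuity on that ball is enough. The evaluation bound is then independent of all Lipschitz constants outside the ball. For unconstrained problems in infinite dimension, with $\kappa\ge2$ and $R$ known, the algorithm is optimal among deterministic methods for halving the error. It is also optimal for reaching high accuracy in Examples 1–3.

These are statements about orders of growth. The absolute constants are large and have not been optimized, and we make no claim about numerical performance. We do not know whether the logarithmic factor for $C\ne\mathcal H$ is necessary. We also do not know whether a bound free of distant Lipschitz constants holds when the domain of $F$ contains no ball about the solution.
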